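# Handling (Many) Budget Constraints in Metric TSP and Metric Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-budgeted network problem, every edge of an undirected graph has $M$ nonnegative costs, and a solution should meet a given budget for each of them. Armbruster, Grandoni, Tinguely, and Wiese recently showed how to add a super-constant number of such constraints to packing problems that are solved by a dynamic program. We obtain results of this type for two classical problems outside that framework. Both algorithms are deterministic, and their guarantees hold whenever some solution meets all budgets.

Our first algorithm computes a closed walk through a given set of terminals that exceeds each budget by a factor of at most $3/2+\varepsilon$. Its running time is $f(M,\varepsilon)\cdot\tilde n^{g(\varepsilon)}$, where $\tilde n$ is the input size. Thus, up to $\varepsilon$, the guarantee of Christofides and Serdyukov for metric TSP can be achieved for $M$ metrics at once, with an exponent independent of $M$. To our knowledge, no ratio below 2 in all objectives was known even for $M=2$.

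Our second algorithm pairs up the terminals by walks, exceeds each budget by a factor of at most $1+\varepsilon$, and runs in time $2^{(M/\varepsilon)^{O(1)}}\tilde n^{O(1)}$. This gives efficient parameterized approximation schemes for multi-budgeted $T$-joins and metric perfect matching. The earlier scheme for perfect matching has $M$ in the exponent. Perfect matching with non-metric costs is not covered by our result.

## 1 Introduction

Routing and matching decisions are often judged by several criteria, such as time, fuel, and tolls, or the travel times in different scenarios. To model this, we are given a connected undirected graph $G$ on $n$ vertices and a set $V$ of at least two *terminals*. Each edge $e$ has a cost vector $\mathbf a(e)\in\mathbb Q_{\ge0}^M$, and there are budgets $b_1,\dots,b_M>0$. We study two problems.

- In $\mathrm{TSP}^+$, a solution is a closed walk that visits every terminal.
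- In $\mathrm{Matching}^+$, a solution is a set of walks that pairs up the terminals. In the *bipartite variant*, each terminal is red or blue, and each walk must join different colors.

The cost $\mathbf a(S)$ of a solution $S$ counts edges with multiplicity. We call $S$ *feasible* if $a_h(S)\le b_h$ for all $h$. Suppose that $G$ is the complete graph on $V$ and each cost function obeys the triangle inequality. Then walks can be shortcut, and we obtain metric TSP and metric perfect matching with $M$ objectives.

Deciding feasibility is NP-hard already for one path and two budgets [14]. We therefore call an algorithm an *$\alpha$-approximation* if, whenever a feasible solution exists, it returns a solution $S$ with $a_h(S)\le\alpha b_h$ for all $h$.

For $M=1$, matching is solvable exactly and TSP has a $3/2$-approximation [9, 21]. Additional budgets have so far caused two losses. The first is in the running time: the randomized scheme of Papadimitriou and Yannakakis [19] for perfect matching takes time $(\tilde n/\varepsilon)^{O(M)}$, where $\tilde n$ is the number of input bits. The second is in the ratio. For metric TSP with constant $M$, Manthey and Ram [18] obtain $2+\varepsilon$. For $M=2$, Glaßer, Reitwießner, and Witek [12] obtain the ratio 2, as well as the pairs of ratios $(3/2+\varepsilon,2)$ and $(3/2,2+\varepsilon)$.

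Armbruster, Grandoni, Tinguely, and Wiese [1] removed the first loss for packing dynamic programs (DPs), by storing compressed budget counters in the DP states. Neither of our problems is known to have a suitable DP. This leads to the following question:

*Can the single-budget guarantees for TSP and matching be retained under many budgets, with a running time whose exponent is independent of $M$?*

**1.1 Our Results** For TSP, we retain the ratio $3/2$ up to an arbitrarily small loss.

**Theorem 1.1.** *For every $\varepsilon\in(0,1/2)$, there is a deterministic $(3/2+\varepsilon)$-approximation algorithm for $\mathrm{TSP}^+$ with running time $2^{2^{(M/\varepsilon)^{O(1)}}}\tilde n^{g(\varepsilon)}$, where $g$ depends only on $\varepsilon$.*

For matching, we lose only a factor of $1+\varepsilon$, and the exponent of $\tilde n$ is an absolute constant.

**Theorem 1.2.** *For every $\varepsilon\in(0,1/2)$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for $\mathrm{Matching}^+$, and for its bipartite variant, with running time $2^{(M/\varepsilon)^{O(1)}}\tilde n^{O(1)}$.*

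For fixed $\varepsilon$ and an absolute constant $c>0$, these running times are polynomial for $M\le(\log\log n)^c$ and $M\le(\log n)^c$, respectively.

We leave two questions open. First, we do not match the improvement below $3/2$ that is known for one objective [16]. Second, our algorithms repair solutions by adding short walks. Hence they do not apply to perfect matchings that must consist of single edges of a graph with non-metric costs.

**1.2 Our Techniques** By optimizing weighted sums of the costs, one easily finds a *convex combination* of solutions that is good for all budgets. The difficulty is to obtain a single solution. Consider two terminals joined by two paths of costs $(2,0)$ and $(0,2)$. Their average has cost $(1,1)$, but neither path is close to this vector. Each path may consist of many tiny edges, so guessing expensive edges does not help. The same example appears in the parity correction of Christofides' algorithm.

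We remove such long-range choices by splitting the terminals into *blocks* and guessing how a feasible solution travels between them. We first move the ends of these connections to a small net. The number of guesses for the connections then depends only on $M$ and $\varepsilon$. Afterwards the blocks are independent, and a basic solution of a linear program is fractional on at most $M$ of them. A fractional block is harmless if it contributes little cost. It is also harmless if it has small diameter, since long alternating cycles can then be cut and closed cheaply.

*Matching.* The terminals need not admit a small net. However, those near a noticeable part of a shortest perfect matching do. We put all remaining terminals into one block, and show that optimal matchings of this block for different weighted sums differ only on short cycles.

*Extension to TSP.* A block now inherits parity and connectivity requirements at its entry points, which we call *portals*. The algorithm of Traub, Vygen, and Zenklusen [22] handles such requirements for one objective, but its exponent grows with the number of portals. A standard low-diameter partition does not bound this number independently of $M$.

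Our main structural result is that an *absolute constant* number of portals suffices. We show that every instance has a scale at which, apart from a negligible part, it looks one-dimensional: a ball of radius $\Delta$ contains only $O(\Delta/r)$ points of an $r$-net. A typical sphere therefore passes close to only $O(1)$ net points. Finally, only few blocks can be expensive. We detach these completely and round their Held–Karp relaxations.

**1.3 Applications** Table 1.1 lists consequences of our theorems.

Table 1.1: Guarantees under $M$ budgets. In each case the exponent of $\tilde n$ is independent of $M$.

| Approx. ratio | Problem | Theorem |
|---|---|---|
| $3/2+\varepsilon$ | TSP with $M$ metrics | 1.1 |
| $3/2+\varepsilon$ | Subset TSP (closed walks) in undirected graphs | 1.1 |
| $1+\varepsilon$ | Perfect matching with $M$ metrics, also red–blue | 1.2 |
| $1+\varepsilon$ | $T$-joins in undirected graphs | 1.2 |
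| $1+\varepsilon$ | Undirected Chinese Postman | 1.2 |

A $T$-join is an edge set whose odd-degree vertices are exactly $T$. It contains edge-disjoint paths that pair up $T$. Conversely, the sum modulo 2 of walks that pair up $T$ is a $T$-join. For Chinese Postman, let $T$ be the odd-degree vertices of $G$ and use the budgets $(1+\varepsilon)b_h-a_h(E(G))$.

The same ratios hold for minimizing $\max_h a_h(S)$. Indeed, if $L$ is the value of a 2-approximation for the sum of the costs, then the optimum lies in $[L/(2M),L]$. We try a geometric sequence of common budgets in this range.

**1.4 Other related work** Approximation schemes for a constant number of budgets are known for spanning trees, matroids, and not necessarily perfect matchings [5, 8, 13, 14]. For polynomially many budgets, Bamas, Li, and Rohwedder [4] obtain polylogarithmic violations in quasi-polynomial time, for DPs and for bipartite perfect matching.

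We use several known ideas. Lemma 2.1 rounds along a recursion of logarithmic depth, as in [17]. Lemma 2.2 combines multiplicative weights [20] with the Shapley–Folkman argument. Cutting alternating cycles goes back to Arora, Frieze, and Kaplan [3] and is also used in [6, 8]. The partition in Section 3 is due to Călinescu, Karloff, and Rabani [7]. Portals and their merging follow Arora [2], and Lemma 4.4 builds on Wolsey's analysis [23]. The potential in Lemma 4.1 is a discrete analogue of Hausdorff content.

## 2 Preliminaries

We scale the costs so that all budgets equal 1, and we assume that a feasible solution exists. We also assume that $1/\varepsilon$ is a sufficiently large integer, and we set
$$\xi:=\varepsilon/M.$$
It suffices to prove our ratios with $O(\varepsilon)$ in place of $\varepsilon$. All constants in $O(\cdot)$ are absolute. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

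The *length* of a walk $P$ is $\ell(P):=\|\mathbf a(P)\|_1$. A feasible solution has length at most $M$. Let $d$ be the shortest-path distance for $\ell$, and let $B(v,t)$ be the set of terminals within distance $t$ of $v$.

A *point* is an object placed at a vertex of $G$, and several points may share a vertex. The terminals are points. A *link* between two points is a walk between their vertices. From now on, matchings and multigraphs have points as vertices and links as edges. In particular, a solution to $\mathrm{Matching}^+$ is a perfect matching of $V$. Concatenating links does not change their total cost. Adding a link of length $t$ increases each cost by at most $t$.

To *guess* an object means to try all possibilities. We discard a trial if one of its steps cannot be executed or its output is not a solution. At the end we return the solution found with the smallest maximum cost. Hence we only need to analyze the correct guess.

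Our first lemma lets us reconstruct a few links from their endpoints.

**Lemma 2.1.** *Suppose we know the endpoints of $K$ unknown links of total cost $\mathbf z\le2\cdot\mathbf 1$. In time $2^{(KM/\varepsilon)^{O(1)}}\tilde n^{O(1)}$, we can guess links with these endpoints and total cost at most $\mathbf z+O(\varepsilon)\mathbf 1$.*

*Proof.* For each link we guess its cost vector, rounded up to positive multiples of $\varepsilon/K$. It suffices to find a walk that exceeds this target by a factor of $1+O(\varepsilon)$. If the endpoints share a vertex, we take the empty walk.

Otherwise, scale the target to $\mathbf 1$, delete all edges with an entry above 1, and raise all entries below $\varepsilon/n$ to $\varepsilon/n$. Some path between the endpoints now costs at most $(1+\varepsilon)\mathbf 1$. Let $L:=\lceil\log n\rceil$ and $\delta:=\varepsilon/(L+1)$. Divide $[\varepsilon/n,2]^M$ into cells according to the powers of $1+\delta$.

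We build tables $0,\dots,L$. Each keeps one walk for every pair of vertices and every cell for which a walk is available. For table 0, the available walks are the edges. For table $i$, they are the walks of table $i-1$ and the concatenations of two such walks. Consider any path with at most $2^i$ edges and cost at most $(1+\varepsilon)\mathbf 1$. By induction, table $i$ contains a walk with the same ends whose cost is larger by a factor of at most $(1+\delta)^{i+1}\le e^\varepsilon$. The number of cells is $(\log(n/\varepsilon)/\varepsilon)^{O(M)}\le2^{(M/\varepsilon)^{O(1)}}n$. ∎

Next, we distribute the budgets among $q$ independent subproblems. Subproblem $j$ has *candidates* with nonnegative cost vectors, and an unknown reference vector $\mathbf o_j\ge0$. An *$\alpha$-oracle* for it receives $\lambda\in[\xi,2]^M$ and returns a candidate whose cost $\mathbf z$ satisfies $\lambda\cdot\mathbf z\le\alpha\,\lambda\cdot\mathbf o_j$. For $\alpha\le2$, this implies
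$$\|\mathbf z\|_1\le4\|\mathbf o_j\|_1/\xi.\tag{2.1}$$

**Lemma 2.2.** *Let $\alpha,\beta\le2$ and $\sum_j\mathbf o_j\le\beta\mathbf 1$. With $(M/\varepsilon)^{O(1)}$ calls to each $\alpha$-oracle and polynomial additional work, we can compute a convex combination of returned candidates for each subproblem, such that:*

1. *the total cost is at most $(\alpha\beta+O(\varepsilon))\mathbf 1$;*
2. *at most $M$ subproblems use more than one candidate, and none uses more than $M+1$.*

*Proof.* Start with weights $w_h=1$. In each round, set $p:=w/\|w\|_1$ and call all oracles with $\lambda:=p+\xi\mathbf 1$. Let $\mathbf z$ be the sum of the returned costs. Then $\lambda\cdot\mathbf z\le A:=\alpha\beta(1+\varepsilon)$. Thus $p\cdot\mathbf z\le A$ and $z_h\le L:=8/\xi$. Multiply each $w_h$ by $1+\varepsilon z_h/L$.

Let $\bar{\mathbf z}$ be the average over $t:=LM/\varepsilon^2$ rounds. For every $h$, the final weights satisfy
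$$(1+\varepsilon)^{t\bar z_h/L}\le w_h\le\|w\|_1\le Me^{\varepsilon tA/L}.$$
Hence $\bar z_h\le A+O(\varepsilon)$.

The convex combinations of returned candidates with total cost $\bar{\mathbf z}$ are the nonnegative solutions of $q+M$ linear equations. A basic solution has at most $q+M$ positive entries, and at least one for each subproblem. ∎

The last lemma of this section rounds a convex combination of matchings. It also holds in the bipartite variant.

**Lemma 2.3.** *Suppose we are given a convex combination, of cost $\mathbf z$, of at most $M+1$ perfect matchings of a point set $X$, each of length $O(\xi^{-2})$. Assume that either*

*(a) $X$ has diameter $O(\xi^{11})$, or*

*(b) every cycle in the multigraph formed by these matchings has length at most $\xi^5$.*

*Then in polynomial time we can compute a perfect matching of $X$ of cost at most $\mathbf z+O(\xi^3)\mathbf 1$.*

*Proof.* Let $\sigma:=\xi^5$. We first merge two matchings $U,W$ with coefficients $\theta,1-\theta$. Their union consists of disjoint alternating cycles, some of which may be pairs of parallel links.

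Suppose all these cycles have length at most $2\sigma$. Consider variables $t_Q\in[0,1]$, one for each cycle $Q$, subject to
$$\sum_Q\big(t_Q\,\mathbf a(U\cap Q)+(1-t_Q)\,\mathbf a(W\cap Q)\big)=\theta\,\mathbf a(U)+(1-\theta)\,\mathbf a(W).$$
This system is feasible, and a vertex of it has at most $M$ fractional entries. We round these arbitrarily. Then we take $U\cap Q$ if $t_Q=1$, and $W\cap Q$ otherwise. The error in each coordinate is at most $2M\sigma=O(\xi^4)$. The result is contained in $U\cup W$, so in case (b) we can continue merging.

In case (a), we shorten the cycles first. Let $D\le\sigma/4$ be the diameter of $X$. Replace each link longer than $\sigma/4$ by a shortest link.

While some cycle is longer than $2\sigma$, take a minimal subpath of length at least $\sigma$ that begins and ends with a link of $U$. Its length is at most $3\sigma/2$. Let $u,v$ be its ends and $uu',vv'$ the adjacent links of $W$. Replace these two links by shortest links $uv$ and $u'v'$. This respects the colors, splits off a cycle of length at most $2\sigma$, and shortens the remaining cycle by at least $\sigma/2$. Altogether there are $O(\xi^{-2}/\sigma)$ replacements. They increase each cost by $O(\xi^{-2}D/\sigma)=O(\xi^4)$.

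We perform at most $M$ merges, so the total error is $O(\xi^3)$. In particular, all intermediate matchings still have length $O(\xi^{-2})$. ∎

## 3 Algorithm for Matching

In this section we prove Theorem 1.2. We set
$$\Delta:=\xi^{11},\qquad\rho:=\xi^{13},\qquad\gamma:=\xi^3\rho.$$
Let $N^*$ be a feasible perfect matching. We compute a perfect matching $N_0$ of minimum length [10]. For each terminal $v$, let $w(v)$ be the length of its link in $N_0$. Then $w(V)\le2M$.

We call $v$ *dense* if $w(B(v,\rho))\ge\gamma$, and *sparse* otherwise. Every cycle $Q$ of links between terminals satisfies
$$w(\text{sparse terminals of }Q)\le\gamma\max\{1,\ell(Q)/\rho\}.\tag{3.1}$$
To see this, take a maximal set of sparse terminals of $Q$ with pairwise distances above $\rho$. It has at most $\max\{1,\ell(Q)/\rho\}$ elements, and their balls of radius $\rho$ cover all sparse terminals of $Q$.

**3.1 Splitting the Terminals into Blocks** Let $C$ be a maximal set of dense terminals with pairwise distances above $2\rho$. Then $|C|\le2M/\gamma$, and every dense terminal is within distance $2\rho$ of $C$.

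Given an order of $C$ and a radius $R\in[\Delta/2,\Delta]$, assign each terminal to the first center in $C$ within distance $R$. The unassigned terminals form one further part, and they are all sparse. A link is *split* if its ends lie in different parts.

**Lemma 3.1.** *For some order and radius, at most $K=O(M\log(1/\xi)/\Delta)$ links of $N_0\cup N^*$ are split. Moreover, $\rho K=O(\varepsilon)$.*

*Proof.* Choose the order and the radius uniformly at random. For a link $uv$, sort the centers by their distance to $\{u,v\}$. If $uv$ is split, then the first center whose ball meets $\{u,v\}$ contains exactly one of the two ends.

For the $i$-th closest center to play this role, $R$ must lie in an interval of length at most $d(u,v)$. The center must also precede the $i-1$ closer ones. Thus $uv$ is split with probability at most $\sum_{i\le|C|}2d(u,v)/(i\Delta)$. Summing over the links, whose total length is at most $2M$, proves the first claim. Finally, $\rho K=O(\varepsilon\xi\log(1/\xi))$. ∎

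We guess this partition. There are $|C|!$ orders and at most $n|C|+1$ relevant radii. Let $F$ be the set of split links of $N_0$ that are shorter than $\rho$.

**Lemma 3.2.** *There is a perfect matching $N'\supseteq F$ of cost at most $(1+O(\varepsilon))\mathbf 1$ such that $N'\setminus F$ has at most $K$ split links, and all their ends are dense.*

*Proof.* We modify $N^*$ separately on each cycle $Q$ of $N_0\cup N^*$.

Suppose $\ell(Q)<\rho$. If $Q$ contains a split link, we switch to $N_0$ on $Q$. Otherwise we change nothing. In total this costs at most $\rho K$ per coordinate. Afterwards, every split link that we use on such a cycle belongs to $F$.

Suppose $\ell(Q)\ge\rho$. We insert, one by one, each link $uv\in N_0\cap Q$ that lies in $F$ or has a sparse end. If $u$ and $v$ are currently matched to each other, we replace their link by $uv$. Otherwise, we replace their links $u'u$ and $vv'$ by $uv$ and the concatenation of $u'u$, $uv$, and $vv'$. This respects the colors and adds at most $2\mathbf a(uv)$. By (3.1), the total increase per coordinate is at most $2\rho K+4M\gamma/\rho=O(\varepsilon)$.

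An inserted link with a sparse end is shorter than $\gamma$, so it belongs to $F$ if it is split. All other links of $N'$ on these cycles have dense ends. They correspond to link-disjoint subpaths of $N_0\cup N^*$, and each can be split only if its subpath contains a split link. Hence at most $K$ of them are split. ∎

We remove the ends of $F$ from their parts and call the resulting sets *blocks*. Let $X_0$ be the block of unassigned terminals.

For each split link $uv\in N'\setminus F$, we add a new point $p$ to the block of $u$. We place it at a center within distance $2\rho$ of $u$. In the bipartite variant, it gets the color opposite to that of $u$. We add a point $p'$ for $v$ in the same way. Then we replace $uv$ by three links: the shortest links $up$ and $p'v$, and the link $pp'$ that concatenates $pu$, $uv$, and $vp'$. In total this adds at most $8\rho K=O(\varepsilon)$ to each cost.

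Now every block $X_j$ carries a perfect matching, whose cost we denote by $\mathbf o_j$. Every block other than $X_0$ has diameter $O(\Delta)$. No point was added to $X_0$.

**3.2 The Block of Unassigned Terminals** The block $X_0$ may have a large diameter. We show that it satisfies the other condition of Lemma 2.3.

**Lemma 3.3.** *Consider at most $M+1$ perfect matchings of $X_0$, each minimizing $\lambda\cdot\mathbf a$ for some $\lambda\in[\xi,2]^M$. Every cycle in their union has length at most $\rho/2$.*

*Proof.* A terminal in $X_0$ is sparse, so its link in $N_0$ is shorter than $\rho$. This link is not in $F$, so it is not split. Hence $N_0$ restricts to a perfect matching of $X_0$.

Let $U$ be one of the given matchings, and let $Q$ be a cycle of $U\cup N_0$ in $X_0$. By optimality,
$$\xi\,\ell(U\cap Q)\le\lambda\cdot\mathbf a(U\cap Q)\le\lambda\cdot\mathbf a(N_0\cap Q)\le w(Q),\tag{3.2}$$
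where $w(Q)$ is the weight of the terminals on $Q$. Together with (3.1), this gives
$$\ell(Q)\le2w(Q)/\xi\le2\xi^2\max\{\rho,\ell(Q)\}.$$
Therefore $\ell(Q)\le\rho/4$.

Suppose the union has a cycle longer than $\rho/2$. It contains a subpath $P$ with $\rho/4\le\ell(P)\le\rho/2$. Let $v$ be an end of $P$. For each given matching $U$, the cycles of $U\cup N_0$ that contain links of $P\cap U$ are disjoint and lie in $B(v,\rho)$. Since $v$ is sparse, (3.2) yields $\ell(P\cap U)\le\gamma/\xi$. Thus $\ell(P)\le(M+1)\xi^2\rho<\rho/4$, a contradiction. ∎

*Proof of Theorem 1.2.* After guessing the partition, we guess the positions and blocks of the at most $K$ pairs $p,p'$. Lemma 2.1 provides links between them. These links and $F$ form a subproblem with a single candidate, whose cost is also its reference vector.

Every block is a further subproblem. Its 1-oracle computes a perfect matching that minimizes $\lambda\cdot\mathbf a$. The reference vectors sum to at most $(1+O(\varepsilon))\mathbf 1$, so Lemma 2.2 applies.

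By (2.1), all candidates have length $O(\xi^{-2})$. We round the at most $M$ fractional blocks by Lemma 2.3. Here $X_0$ satisfies (b) by Lemma 3.3, and the other blocks satisfy (a). The total cost is at most $(1+O(\varepsilon))\mathbf 1$.

In the resulting multigraph, terminals have degree one and added points have degree two. We discard all cycles and concatenate the links of each path. Each path has an odd number of links, so in the bipartite variant it joins different colors. Since $|C|$ and $K$ are polynomial in $M/\varepsilon$, the running time follows. ∎

## 4 Algorithm for TSP

In this section we prove Theorem 1.1. We view a feasible solution as a cycle $\tau$ of links that passes through each terminal once. The *span* of a link $e=uv$ is $d(e):=d(u,v)$. The spans in $\tau$ sum to at most $M$.

A *$t$-net* is a maximal set of terminals with pairwise distances above $t$. For $t\le1$ it has at most $M/t$ elements, because $\tau$ visits all of them.

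**4.1 Finding a One-Dimensional Scale** Let $\eta:=\xi^{11}$ and $\mu:=\eta/M$. We define scales by
$$R_0:=\eta,\qquad\Delta_i:=\mu R_i,\qquad r_i:=\mu\Delta_i,\qquad R_{i+1}:=r_i/3.$$

**Lemma 4.1.** *There is an index $i<2M/\eta$ such that $\Delta:=\Delta_i$ and $r:=r_i$ have the following properties.*

*(a) The links $e\in\tau$ with $d(e)>r/3$ satisfy $\sum_e\min\{d(e),\Delta\}\le2\eta$.*

*(b) For $t\in\{r,\Delta\}$, every $t$-net can be divided into regular and exceptional points as follows. At most $48\eta/t$ points are exceptional, and each ball $B(v,6\Delta)$ with $v\in V$ contains at most $192\Delta/t$ regular points.*

*Proof.* For a set of links, its diameter and the balls it meets refer to the endpoints of its links. An *$R$-grouping* is a partition of $\tau$ into groups, each of which is a single link or has diameter at most $R$.

Let $\psi(R)$ be the minimum sum of diameters in an $R$-grouping. Let $\chi(R)$ be the total span of the links with span above $R$. Both functions take values in $[0,M]$ and can only grow when $R$ decreases. Hence, for some $i<2M/\eta$, both grow by at most $\eta$ from $R_i$ to $R_{i+1}=r/3$.

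The links with span in $(r/3,R_i]$ have total span at most $\eta$. At most $M/R_i=\eta/\Delta$ links have a larger span. This proves (a).

For (b), fix an optimal $(r/3)$-grouping. Call a group a *bead* if its diameter is at most $r/3$. Every other group is a single link covered by (a). Give each group the *weight* $\min\{\text{diameter},\Delta\}$.

We mark all groups that are not beads. Then we repeat the following step as long as possible: if the unmarked beads meeting some ball $B(v,7\Delta)$ have total weight above $32\Delta$, we mark them as one batch.

Each batch has diameter at most $16\Delta\le R_i$. Turning every batch into one group therefore gives an $R_i$-grouping. It also saves at least half the weight of the marked beads. By the choice of $i$, this weight is at most $2\eta$. So all marked groups together have weight at most $4\eta$.

Now consider a $t$-net. We call its point $c$ *regular* if the unmarked beads meeting $B(c,t/3)$ have total weight at least $t/6$. A bead meets at most one of these balls, and a single link meets at most two. For the regular points in $B(v,6\Delta)$, the corresponding beads all meet $B(v,7\Delta)$. Hence there are at most $32\Delta/(t/6)=192\Delta/t$ such points.

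It remains to count the exceptional points. We may assume that the net has at least two points. For a net point $c$, follow $\tau$ from $c$ until it leaves $B(c,t/3)$. For each group encountered, consider the smallest interval containing the distances from $c$ to its endpoints. These intervals cover $[0,t/3]$, and each is at most as long as the diameter of its group. So the groups meeting $B(c,t/3)$ have total weight at least $t/3$.

If $c$ is exceptional, at least $t/6$ of this weight is marked. Thus there are at most $2\cdot4\eta/(t/6)=48\eta/t$ exceptional points. ∎

**4.2 Blocks with Constantly Many Portals** A *decomposition* consists of:

- disjoint point sets $X_1,\dots,X_q$, called *blocks*, whose union contains $V$;
- a set of *portals* $I_j\subseteq X_j\setminus V$ for each block;
- a connected multigraph $H$ with even degrees that contains all these points.

The links of $H$ are partitioned into $H_0,H_1,\dots,H_q$. For $j\ge1$, the links of $H_j$ have both ends in $X_j$. Each end of a link of $H_0$ is a portal or lies in no block. Each block is labeled *light* or *heavy*.

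Following [22], the *interface* of block $j$ is $\Phi_j=(I_j,T_j,\mathcal C_j)$. Here $T_j\subseteq I_j$ is the set of odd-degree points of $H_j$, and $\mathcal C_j$ partitions $I_j$ according to the components of $H_j$. The *outline* of a decomposition specifies its blocks, labels, and interfaces, and the endpoints of the links of $H_0$.

**Lemma 4.2.** *There is an absolute constant $k$ such that, in time $2^{2^{(M/\varepsilon)^{O(1)}}}\tilde n^{O(1)}$, we can guess the outline of a decomposition with the following properties.*

*(D1) We have $\mathbf a(H)\le(1+O(\eta))\mathbf 1$, and $H_0$ has at most $2^{(M/\varepsilon)^{O(1)}}$ links.*

*(D2) Each block has at most $k$ portals and diameter $O(\eta)$.*

*(D3) Each light block satisfies $\ell(H_j)\le\xi^2$.*

*(D4) There are at most $2M/\xi^2$ heavy blocks. For each of them, $(X_j,H_j)$ is connected and has even degrees.*

*Proof.* Take $\Delta$ and $r$ from Lemma 4.1. Compute a $\Delta$-net $C$, whose points we call *centers*, and an $r$-net $Z$. Divide both into regular and exceptional points as in that lemma.

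*Choosing the radii.* Each regular center $c$ gets a radius
$$\rho_c=\Delta+k_cr+\varphi,\qquad k_c\in\{0,\dots,\Delta/r-1\},$$
where $\varphi\in[0,r)$ is common to all centers. We say that $c$ *splits* a link of $\tau$ if exactly one end lies in $B(c,\rho_c)$. A point $z\in Z$ is on the *rim* of $c$ if $|d(c,z)-\rho_c|\le2r$.

Let $N_c$ be the number of regular points of $Z$ on the rim of $c$. Define a penalty $P_c$ that charges:

- $r$ for each link of span at most $r$ that $c$ splits;
- $\Delta$ for each other link that $c$ splits;
- $\Delta$ for each exceptional point of $Z$ on the rim of $c$.

Choose $\varphi$ and all $k_c$ independently and uniformly. For any fixed $\varphi$, a point $z$ is on the rim of $c$ with probability at most $5r/\Delta$, and only if $d(c,z)\le3\Delta$. Therefore $\mathbb E[N_c\mid\varphi]\le960$.

A link $e$ is split by $c$ with probability at most $\min\{d(e),\Delta\}/\Delta$, and only if one of its ends is within distance $2\Delta$ of $c$. Each terminal has at most 192 regular centers within distance $6\Delta$. Lemma 4.1 now gives
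$$\mathbb E\sum_cP_c\le384\Big(\frac{rM}{\Delta}+2\eta\Big)+192\cdot\frac{48\eta}{r}\cdot\frac{5r}{\Delta}\cdot\Delta=O(\eta).$$

Fix $\varphi$ such that this bound also holds conditioned on $\varphi$. By Markov's inequality, each $k_c$ can be fixed so that both $N_c$ and $P_c$ are at most three times their conditional expectations. Then
$$N_c\le2880\ \text{ for all regular }c,\qquad\sum_cP_c=O(\eta).\tag{4.1}$$

*Defining the blocks.* Order the regular centers arbitrarily. Assign each terminal to the first ball $B(c,\rho_c)$ that contains it. This defines the *regular blocks*.

Every remaining terminal is within distance $\Delta$ of an exceptional center, and we attach it to the nearest one. Join two exceptional centers if their distance is at most $3\Delta$. The terminals attached to one component of this graph form an *exceptional block*. We ignore empty blocks. There are $O(\eta/\Delta)$ exceptional centers, so every block has diameter $O(\eta)$.

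Call a link of $\tau$ *crossing* if it joins different blocks. Such a link is split by a regular center, or it joins two exceptional blocks. In the latter case its span exceeds $\Delta$. By (4.1) and Lemma 4.1(a), there are $O(\eta/r)$ crossing links, and only $O(\eta/\Delta)$ of them have span above $r$.

*Creating portals.* For each terminal $u$, let $z(u)$ be a nearest point of $Z$. If $u$ is an end of a crossing link, we add to its block a portal placed at $z(u)$. We create at most one portal for each block and each point of $Z$.

As in Section 3.1, we replace each crossing link $uv$ by three links $up$, $pp'$, $p'v$ through the corresponding portals. The link $pp'$ goes to $H_0$, and all other links go to their blocks. This adds at most $4r$ per crossing link to each cost, hence $O(\eta)$ in total. The resulting multigraph $H$ is connected and has even degrees.

A portal is *ordinary* if it is placed at a regular point of $Z$ that lies on some rim. Otherwise it is *special*.

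If $u$ is an end of a crossing link of span at most $r$, then $z(u)$ lies on a rim. So each special portal comes from an exceptional rim point or from a crossing link of span above $r$. By (4.1), there are $O(\eta/\Delta)$ such positions. The terminals within distance $r$ of one position belong to at most 192 regular blocks and at most one exceptional block. Hence there are $O(\eta/\Delta)$ special portals.

A rim point within distance $3\Delta$ of a center $c$ lies on the rim of a regular center in $B(c,6\Delta)$. Thus at most $k_0:=192\cdot2880$ regular rim points are within distance $3\Delta$ of $c$. It follows that each regular block has at most $k_0$ ordinary portals. It also follows that all exceptional blocks together have $O(\eta/\Delta)$ portals.

*Merging portals.* Let $Q$ be a set of portals of block $j$, and let $Y$ be a tree of links on $Q$, rooted at $s\in Q$. The following operation leaves $s$ as the only portal in $Q$.

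For each $p\in Q\setminus\{s\}$, create a twin of $p$ at the same vertex, outside all blocks. Move the links of $H_0$ at $p$ to this twin. The degrees of $p$ and its twin have the same parity, since their sum is even. Add $Y$ to $H_j$. Then, from the leaves upwards, duplicate the link from $p$ to its parent whenever $p$ has odd degree. Add the same links to $H_0$, on the twins and $s$.

All degrees are now even, and $H$ remains connected. Each cost grows by at most $4\ell(Y)$.

We first merge the special portals of each regular block. Their pairwise distances are at most $6\Delta$, so the trees have total length $O(\eta)$.

We then merge all portals of each exceptional block. The centers of such a block have a spanning tree with links of length at most $3\Delta$. Each portal is within distance $2\Delta$ of one of these centers. Attaching the portals, doubling, and shortcutting gives a tree on the portals alone. Over all exceptional blocks, these trees again have total length $O(\eta)$. Now (D2) holds with $k:=k_0+1$.

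Label a block heavy if $\ell(H_j)>\xi^2$ or if it is the only block. Since $\ell(H)\le2M$, at most $2M/\xi^2$ blocks are heavy. We finally merge all portals of each heavy regular block. This adds $O(M\Delta/\xi^2)=O(\eta)$ to each cost, because $\Delta\le\eta^2/M$. A heavy block now meets the rest of $H$ in at most one point. This implies (D4).

*Counting the outlines.* We guess $i$, the regular centers, the integers $k_c$, and $\varphi$. The balls do not change if $\varphi$ is rounded down to a value $d(u,v)\bmod r$ with $u,v\in V$. Hence $n^2$ values of $\varphi$ suffice. These data determine the partition of $V$.

There are $O(\eta/r)$ added points and links in $H_0$, and every added point is placed in $Z$. Thus there are $n^2\,2^{(M/r)^{O(1)}}$ outlines for each $i$. The lemma follows since $1/r\le2^{(M/\varepsilon)^{O(1)}}$. ∎

**4.3 Solving the Blocks** Let $\Phi=(I,T,\mathcal C)$ be an interface on a point set $X$. A *$\Phi$-tour* is a multigraph on $X$ with three properties:

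- its odd-degree points are exactly $T$;
- it becomes connected when $I$ is contracted;
- each class of $\mathcal C$ lies in one component.

In particular, $H_j$ is a $\Phi_j$-tour. For the light blocks we use the reduction of Traub, Vygen, and Zenklusen, applied to the algorithm of Christofides and Serdyukov.

**Theorem 4.3** ([22]). *For all fixed $k$ and $\varepsilon>0$, there is a deterministic polynomial-time $(3/2+\varepsilon)$-approximation for a minimum-cost $\Phi$-tour with $|I|\le k$, in a graph with one nonnegative cost function.*

For the heavy blocks we use the Held–Karp relaxation. A *Held–Karp vector* on $X$ assigns nonnegative values $x$ to finitely many links. It satisfies $x(\delta(v))=2$ for all $v\in X$, and $x(\delta(S))\ge2$ for all $\emptyset\ne S\subsetneq X$. Here $\delta(S)$ is the set of links with exactly one end in $S$. We extend $\mathbf a$ and $\ell$ linearly to such vectors.

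**Lemma 4.4.** *Let $X$ have diameter $O(\xi^{11})$, and let $x$ be a Held–Karp vector on $X$ with $\ell(x)=O(M)$. In polynomial time we can compute a connected multigraph on $X$ with even degrees and cost at most $(3/2+O(\varepsilon))\,\mathbf a(x)+O(\xi^3)\mathbf 1$.*

*Proof.* The vector $(1-1/|X|)x$ lies in the spanning tree polytope of the support of $x$. Intersect this polytope with the $M$ constraints $\mathbf a(y)\le\mathbf a(x)$, and compute a vertex $y$ [15].

The point $y$ lies in a face of the spanning tree polytope of dimension at most $M$. A point in such a face of a matroid polytope has at most $2M$ fractional entries [14]. So the links with $y$-value 1 form a forest that at most $2M$ shortest links complete to a spanning tree. This tree costs at most $\mathbf a(x)+O(M\xi^{11})\mathbf 1$.

Let $T$ be its set of odd-degree points. The vector $x/2$ has value at least 1 on every cut. By the theorem of Edmonds and Johnson [11], it dominates a convex combination of $T$-joins. Such a combination can be computed in polynomial time [15]. By Carathéodory's theorem, we can reduce it to at most $M+1$ joins without changing its cost vector. Each join contains link-disjoint paths that pair up $T$. Concatenating along them gives a perfect matching of $T$ of no larger cost.

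Discard the matchings with coefficient below $\xi/2$. Their coefficients sum to at most $\varepsilon$. Each remaining matching has length at most $\ell(x)/\xi=O(\xi^{-2})$. After rescaling the coefficients, Lemma 2.3(a) yields a perfect matching of $T$ of cost at most
$$\frac{\mathbf a(x)}{2(1-\varepsilon)}+O(\xi^3)\mathbf 1.$$
We add this matching to the tree. ∎

*Proof of Theorem 1.1.* We guess the outline from Lemma 4.2. Lemma 2.1 provides links with the endpoints prescribed for $H_0$. They form a subproblem with a single candidate. Each block is a further subproblem, with reference vector $\mathbf o_j:=\mathbf a(H_j)$. The reference vectors sum to at most $(1+O(\varepsilon))\mathbf 1$.

Given $\lambda$, the oracle of block $j$ joins each pair of its points by a link that minimizes $\lambda\cdot\mathbf a$. It then proceeds as follows.

- If the block is light, it returns the $\Phi_j$-tour from Theorem 4.3.
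- If the block is heavy, it returns a Held–Karp vector $x$ that minimizes $\lambda\cdot\mathbf a(x)$. We define the cost of this candidate to be $\frac32\mathbf a(x)$. By (D4), $H_j$ can be concatenated into a cycle through $X_j$, so $\lambda\cdot\mathbf a(x)\le\lambda\cdot\mathbf o_j$.

Both are $(3/2+\varepsilon)$-oracles. Lemma 2.2 gives convex combinations of total cost at most $(3/2+O(\varepsilon))\mathbf 1$.

In each light block, we select any candidate with a positive coefficient. Only $M$ blocks offer a choice. By (2.1) and (D3), each selected candidate has length at most $4\xi$. So each cost grows by at most $4M\xi=4\varepsilon$.

In each heavy block, the convex combination is itself a Held–Karp vector of length $O(M)$. We round it by Lemma 4.4. The additive errors sum to $(2M/\xi^2)\cdot O(\xi^3)=O(\varepsilon)$. Hence the total cost is at most $(3/2+O(\varepsilon))\mathbf 1$.

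We have replaced each $H_j$ by another $\Phi_j$-tour, so all degrees are still even. Portals that were connected in $H_j$ remain connected, and every other point of the block is connected to a portal. A block without portals is the only block; it is heavy, and its solution is connected. In either case the whole multigraph is connected. An Euler tour of it is a closed walk in $G$ through all terminals.

Since $k$ is an absolute constant, the exponent in Theorem 4.3 depends only on $\varepsilon$. The running time now follows from Lemmas 2.1, 2.2, and 4.2. ∎
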